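# Some Sharp Limits on Improving Isotonic Regression Estimators of Two Order Restricted Location/Scale Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much can be gained over isotonic regression (mixed) estimators of ordered parameters $\theta_1\le\theta_2$ under squared error loss. The *gain* of an estimator is the amount by which it reduces the risk of the best location/scale equivariant estimator (BLEE/BSEE). In a location model, its *total gain* is the gain integrated over $\theta_2-\theta_1$.

Suppose that the errors of a bivariate location model have finite third moments, that their difference $Z$ is symmetric, and that the error of the estimated component has a non-constant linear regression on $Z$. We show that a suitably shifted isotonic regression estimator dominates the BLEE and attains at least $2/3$ of the largest total gain of any dominating estimator. No choice of shift and weight guarantees more. Without a shift, the sharp constant is $3/8$. If $Z$ is also log-concave, the share of the best unshifted estimator lies between $9/16$ and $0.767\ldots$, both bounds being attained, while an explicit shifted estimator attains more than $6/7$. For independent log-concave errors with standard deviations $\sigma_1,\sigma_2$, the share that can be guaranteed for $\theta_1$ has exact order $1/\log(2+\sigma_2/\sigma_1)$.

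We also consider estimators that alter the BLEE/BSEE only where isotonic regression does. Under the log-concavity and monotonicity assumptions of Garg and Misra (2022), they can at most double the gain given by the best weight at each parameter difference or ratio. The factor 2 is sharp for both location parameters and for the smaller scale parameter. For the larger scale parameter no finite factor exists.

**Keywords:** BLEE; BSEE; Integrated risk; Isotonic regression; Log-concavity; Mixed estimators; Risk lower bounds.

## 1. Introduction

Let $\underline X=(X_1,X_2)$ follow the location model $X_i=\theta_i+Z_i$ or the scale model $X_i=\theta_iZ_i$, $i=1,2$. Here $(Z_1,Z_2)$ has a known Lebesgue probability density function (pdf), and in the scale model all quantities are positive. It is known that $\theta_1\le\theta_2$. The loss in estimating $\theta_i$ by $\delta$ is $(\delta-\theta_i)^2$ in the location model and $(\delta/\theta_i-1)^2$ in the scale model. We write $R(\underline\theta,\delta)$ for the risk.

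If the order is ignored, the BLEE of $\theta_i$ is $X_i-c_{0,i}$, with $c_{0,i}=EZ_i$. The BSEE is $c_{0,i}X_i$, with $c_{0,i}=EZ_i/EZ_i^2$. We denote either one by $\delta_0$.

Consider the location parameter $\theta_1$, and put
$$D=X_2-X_1,\qquad \lambda=\theta_2-\theta_1,\qquad Z=Z_2-Z_1,\qquad W=Z_1-c_{0,1}.$$
Isotonic regression of the pair $(X_1-c_{0,1},X_2-\nu)$ with weight $\alpha$ gives
$$\delta_{a,t}=\delta_0-t\,(a-D)_+,\qquad a=\nu-c_{0,1},\quad t=1-\alpha. \tag{1.1}$$
We call $a$ the shift, and allow both $a$ and $t$ to be any real numbers.

Dominance of isotonic regression over unrestricted estimators was established by Lee (1981), Kelly (1989) and Hwang and Peddada (1994). Admissible weights in particular models were found by Kumar and Sharma (1988), Misra and Singh (1994) and Patra and Kumar (2017). Garg and Misra (2022) treated general bivariate location/scale models and left $\nu$ free. For fixed $\nu$, under shape and monotonicity assumptions, they determined the weights that are admissible within the class (1.1). They recommended taking $\nu$ as close to $c_{0,2}$ as their assumptions allow. Garg and Misra (2023) studied the corresponding simultaneous problem.

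Improvements of another kind come from the uniform prior on the restricted parameter space. See Katz (1961), Blumenthal and Cohen (1968), Cohen and Sackrowitz (1970), Brewster and Zidek (1974), Kubokawa and Saleh (1994) and Garg and Misra (2021).

These studies decide whether one estimator dominates another, or whether an estimator is admissible or minimax. They do not say how much of the available improvement is lost by staying inside the class (1.1). Maximum risk cannot measure this loss, since $\delta_0$ remains minimax under the restriction (see Marchand and Strawderman (2012)). Similar questions were studied for a normal variance by Rukhin (1987) and for normal mean shrinkage by Hansen (2015). We know of no earlier distribution-free answer for isotonic regression estimators.

Define the gain and the total gain of an arbitrary estimator $\delta$ by
$$G(\lambda,\delta)=\inf_{\underline\theta:\ \theta_2-\theta_1=\lambda}\{R(\underline\theta,\delta_0)-R(\underline\theta,\delta)\},\qquad \Gamma(\delta)=\int_0^\infty G(\lambda,\delta)\,d\lambda. \tag{1.2}$$
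For $\delta=\delta_0-\phi(D)$ the risk depends only on $\lambda$, so the infimum is not needed.

The total gain governs the Bayes risk under diffuse priors. Suppose that $\delta_0-\phi(D)$ dominates $\delta_0$, and that $\lambda$ has prior pdf $L^{-1}\pi(\lambda/L)$, with $\pi$ bounded and right continuous at 0. By dominated convergence, the Bayes risk is reduced by $(\pi(0)\Gamma(\delta)+o(1))/L$ as $L\to\infty$.

In Section 3.1 we obtain an explicit bound $\Gamma^*$ on the total gain of every dominating estimator, equivariant or not. It is attained in all the models of Sections 3.2–3.4. We call
$$\operatorname{eff}(\delta)=\Gamma(\delta)/\Gamma^*$$
the efficiency of $\delta$. Our main results assume finite third moments and the following condition.

**(S)** $Z$ is symmetric about 0, and $E[W\mid Z]=-bZ$ for some $b\ne0$.

Condition (S) holds with $b=1/2$ in Example 3.1.1 of Garg and Misra (2022). It also holds for centered bivariate normal and elliptical errors with $\operatorname{Cov}(Z_1,Z)\neq0$. In the normal case $\delta_{0,b}$ is the restricted maximum likelihood estimator. Under (S) we prove the following efficiency guarantees.

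| Estimator | All $Z$ | Log-concave $Z$ |
|---|---|---|
| $\delta_{0,b}$ | $1/3$ (sharp) | $1/2$ (sharp) |
| best $\delta_{a,t}$ with $a\le0$ | $3/8$ (sharp) | $9/16$ (sharp), and never above $0.767\ldots$ (sharp) |
| best dominating $\delta_{a,t}$ | $2/3$ (sharp) | above $6/7$ |

Under (S), the log-concave version of the assumptions of Garg and Misra (2022) holds only for $a\le0$. Their full class therefore comes close to the best of all estimators, but it does so through shifts that their theorems exclude. We do not claim that $6/7$ is sharp, and we study total gain only in location models.

Section 2 collects preliminary results. Section 3.1 gives the bound $\Gamma^*$, and Sections 3.2 and 3.3 prove the entries of the table. Section 3.4 treats independent log-concave errors, for which no constant guarantee exists. Section 3.5 and Section 4 give bounds at each fixed $\lambda$, for location and scale parameters respectively.

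## 2. Notations and Some Preliminary Results

The words "increasing", "decreasing" and "dominates" are used in the non-strict sense. We write $x_\pm=\max\{\pm x,0\}$ and $E[Y;A]=E[YI_A]$, and we put $0/0=0$. The following facts are known.

**P1** (Chebyshev's inequality). Two monotone functions of one random variable have non-negative covariance if they are monotone in the same direction, and non-positive covariance otherwise.

**P2** (see Barlow and Proschan (1975)). If $Y$ has a log-concave pdf, then $P(Y>y)$ is log-concave, the hazard rate is increasing, and $E[Y-y\mid Y>y]$ is decreasing. If also $Y>0$, then
$$P(Y>y+y')\le P(Y>y)P(Y>y'),\qquad y,y'\ge0. \tag{2.1}$$
Integrating over $y$ and $y'$ shows that any positive $Y$ satisfying (2.1) has $EY^2\le2(EY)^2$.

**P3** (Khinchin's theorem; see Dharmadhikari and Joag-Dev (1988)). A symmetric unimodal pdf is a mixture of uniform pdfs on intervals $(-r,r)$.

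**P4** (Lovász and Vempala (2007)). There is an absolute constant $c>0$ such that, if $Y$ has a log-concave pdf $k$, mean 0 and variance 1, then $k\le1$, $k\ge c$ on $[-c,c]$, and $P(|Y|>y)\le e^{1-y}$.

**P5** (Efron (1965)). If $Y_1,Y_2$ are independent with log-concave pdfs, then $E[Y_1\mid Y_1+Y_2=s]$ is increasing in $s$.

The next result handles non-equivariant estimators. It is a version of the averaging argument of Girshick and Savage (1951).

**Proposition 2.1.** Let $\xi,\eta,V,D$ be random variables with $\eta>0$ and $E\xi^2,E\eta^2<\infty$. Let $\phi(v,x)$ be measurable and vanish for $x$ outside a Borel set $\Omega$. Then
$$\inf_{s\in\mathbb R}E\big[\xi^2-(\xi-\eta\,\phi(s+V,D))^2\big]\le E\left[\frac{(E[\xi\eta\mid D])^2}{E[\eta^2\mid D]};\,D\in\Omega\right].$$

*Proof.* We may assume that the infimum is finite. Then $E[\eta^2\phi^2(s+V,D)]$ is bounded in $s$, which justifies the use of Fubini's theorem below. Let $p$ be the standard normal pdf, and put
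$$A_M(y)=E[\xi\eta\,p(y-V/M)\mid D],\qquad B_M(y)=E[\eta^2p(y-V/M)\mid D].$$
Average over $s\sim N(0,M^2)$ and substitute $s+V=My$. This bounds the infimum by
$$E\int\{2\phi(My,D)A_M-\phi^2(My,D)B_M\}\,dy\le E\left[\int \frac{A_M^2}{B_M}\,dy;\,D\in\Omega\right].$$
By the Cauchy–Schwarz inequality, $A_M^2/B_M\le E[\xi^2p(y-V/M)\mid D]$. These majorants converge pointwise as $M\to\infty$, and they and their limit all have total integral $E\xi^2$. The generalized dominated convergence theorem gives the result. ∎

We say that a function $g$ on an open subinterval of $(0,\infty)$ has **property (M)** if, after replacing $g$ by $-g$ if necessary, $g(y)$ is increasing and $g(y)/y$ is decreasing.

**Proposition 2.2.** Let $EY^2<\infty$, and let $Y$ take values in an interval on which $g$ has property (M). Then
$$Eg^2(Y)\le\frac{(E[Yg(Y)])^2}{(EY)^2}.$$

*Proof.* Take $g$ increasing. For $y<y'$ we have $g(y)\le g(y')\le g(y)y'/y$, so $g\ge0$. By P1,
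$$Eg(Y)\,EY\le E[Yg(Y)].$$
Applying P1 to $g(y)$ and $g(y)/y$ under the size-biased law of $Y$ gives
$$Eg^2(Y)\,EY\le E[Yg(Y)]\,Eg(Y).$$
Combine the two inequalities. ∎

## 3. Limits of Improvement for Order Restricted Location Parameters

Throughout this section $E|Z_i|^3<\infty$, $i=1,2$. We state the results for $\theta_1$. The map $(X_1,X_2)\mapsto(-X_2,-X_1)$ preserves $D$, $Z$ and $\lambda$, and turns them into results for $\theta_2$.

Let $f_Z$ and $F$ be the pdf and the distribution function of $Z$, and let $S=1-F$. Define
$$\psi(z)=E[W\mid Z=z],\qquad H(x)=E[W;Z\le x],\qquad m=\frac HF,\qquad \Gamma^*=\int_{-\infty}^\infty\frac{H^2(x)}{F(x)}\,dx.$$
We have $H^2/F\le E[W^2;Z\le x]$ for all $x$, and $H^2/F\le2E[W^2;Z>x]$ when $F(x)\ge1/2$. Hence $\Gamma^*<\infty$. Risk functions are lower semicontinuous, so $G(\cdot,\delta)$ is measurable.

For the estimators (1.1), with $u=a-\lambda$,
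$$G(\lambda,\delta_{a,t})=2tE[W(u-Z)_+]-t^2E(u-Z)_+^2 . \tag{3.1}$$
Integrating over $\lambda$ gives $\Gamma(\delta_{a,t})=2tN(a)-t^2Q(a)$, where
$$N(a)=\tfrac12E[W(a-Z)_+^2]=\int(a-x)_+H\,dx,\qquad Q(a)=\tfrac13E(a-Z)_+^3=\int(a-x)_+^2F\,dx. \tag{3.2}$$
In particular, $\max_t\Gamma(\delta_{a,t})=N^2(a)/Q(a)\le\Gamma^*$.

### 3.1. A Lower Bound for the Integrated Risk

The following lemma identifies the benchmark. Its proof adapts known methods. Part (a) uses the method of Blyth (1951), with a symmetrization of the kind used by Stein (1959) and Eaton (1992). Part (b) uses the integral expression of Kubokawa (1994). The estimator in (b) is the Brewster–Zidek type estimator of Kubokawa and Saleh (1994) and Garg and Misra (2021).

**Lemma 3.1.1.** **(a)** Every estimator $\delta$ that dominates $\delta_0$ has $\Gamma(\delta)\le\Gamma^*$.

**(b)** If $\psi$ is monotone, then $\delta^*=\delta_0-m(D)$ dominates $\delta_0$. Moreover, $G(0,\delta^*)=0$ and $\Gamma(\delta^*)=\Gamma^*$.

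*Proof.* **(a)** Write $\delta=\delta_0-\phi(\delta_0,D)$. Put $h(\lambda)=(1-\lambda/L)_+I_{[0,\infty)}(\lambda)$ and $h_x=h(x-Z)$. Give $\lambda$ a pdf proportional to $h^2$, and apply Proposition 2.1 with $\xi=V=W$ and $\eta=1$. This gives
$$\int_0^\infty G(\lambda,\delta)h^2(\lambda)\,d\lambda\le\int J_L(x)\,dx,\qquad J_L(x)=\frac{(E[Wh_x^2])^2}{Eh_x^2}. \tag{3.3}$$
The left side increases to $\Gamma(\delta)$ as $L\to\infty$.

Fix $K$. Since $J_L(x)\le E[W^2;Z\le x]$, dominated convergence gives
$$\int_{-\infty}^KJ_L\,dx\to\int_{-\infty}^K\frac{H^2}F\,dx\le\Gamma^*.$$
For $x>K$, let primes denote an independent copy of $(W,Z)$. Since $EW=0$,
$$E[Wh_x^2]=\tfrac12E[(W-W')(h_x-h_x')(h_x+h_x')].$$
The Cauchy–Schwarz inequality then gives $J_L(x)\le E[(W-W')^2(h_x-h'_x)^2]$.

The function $h+I_{(-\infty,0)}$ decreases from 1 to 0 and is $1/L$-Lipschitz. Therefore
$$\int_K^\infty(h_x-h_x')^2dx\le2|Z-Z'|\min\{1,|Z-Z'|/L\}+2(\max\{Z,Z'\}-K)_+ .$$
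By the moment assumption, $\limsup_{L\to\infty}\int_K^\infty J_L\,dx$ tends to 0 as $K\to\infty$. This proves (a).

**(b)** Suppose that $\psi$ is decreasing; the other case differs only by signs. On $\{F>0\}$ the function $m$ is continuous and decreases to 0. Hardy's inequality gives $Em^2(Z)\le4EW^2$. We may therefore take expectations in
$$2Wm(D)-m^2(D)=2\int_D^\infty(W-m(x))\,d(-m)(x).$$
This yields
$$G(\lambda,\delta^*)=2\int F(x-\lambda)\{m(x-\lambda)-m(x)\}\,d(-m)(x)\ge0,$$
with equality at $\lambda=0$.

The function $m(x)E[|W|;Z\le x]$ is integrable. Indeed, it is at most $E[W^2;Z\le x]$ for all $x$, and at most $2E|W|\,E[|W|;Z>x]$ for large $x$. Fubini's theorem now gives $\Gamma(\delta^*)=\int(2mH-m^2F)\,dx=\Gamma^*$. ∎

### 3.2. Sharp Efficiency Bounds for Symmetric Models

Assume (S). The gain of $\delta_{a,bt}$ and the number $\Gamma^*$ are $b^2$ times the values obtained by putting $W=-Z$ and $b=1$. We make this substitution in the lemmas and proofs of Sections 3.2 and 3.3.

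Every symmetric pdf of $Z$ with a finite third moment occurs in such a model, with $b=1/2$. To see this, take
$$(Z_1,Z_2)=(V-Z/2,\;V+Z/2),\qquad V\sim N(0,1)\text{ independent of }Z. \tag{3.4}$$
This model is exchangeable and centrally symmetric. It is log-concave whenever $f_Z$ is.

Let $T=|Z|$ and $\mu_k=ET^k$. The function $H(x)=E[Z;Z>x]$ is even, so
$$\Gamma^*=\Gamma^*_-+\Gamma^*_+,\qquad \Gamma^*_-=\int_0^\infty\frac{H^2}S\,dx,\qquad\Gamma^*_+=\int_0^\infty\frac{H^2}F\,dx.$$

**Lemma 3.2.1.** $\;2\Gamma^*\le\mu_3+\mu_1\mu_2-E[T(\mu_1-T)_+^2]$.

*Proof.* For $x\ge0$ with $S(x)>0$, let $c_x=H(x)/S(x)=E[T\mid T>x]$. Since $c_x\ge\mu_1$,
$$\frac{2H^2(x)}{S(x)}=E[T^2-(T-c_x)^2;T>x]\le E[T^2-(\mu_1-T)_+^2;T>x].$$
Integrating gives $2\Gamma^*_-\le\mu_3-E[T(\mu_1-T)_+^2]$.

For $x\ge0$ we also have $H(x)/F(x)\le H(0)/F(0)=\mu_1$. As $\int_0^\infty H\,dx=\mu_2/2$, it follows that $2\Gamma_+^*\le\mu_1\mu_2$. ∎

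We can now prove the main result.

**Theorem 3.2.1.** Assume (S).

**(a)** Let $a_*$ be the unique positive root of $E[(\max\{Z,a\})^2]=EZ^2$. Then $\delta_{a_*,b}$ dominates $\delta_0$, and $\operatorname{eff}(\delta_{a_*,b})\ge2/3$. Thus every estimator $\delta$ that dominates $\delta_0$ satisfies
$$\Gamma(\delta)\le\tfrac32\,\Gamma(\delta_{a_*,b}).$$

**(b)** For each $\epsilon>0$ there is a model (3.4) in which $\operatorname{eff}(\delta_{a,t})<2/3+\epsilon$ for all real $a$ and $t$.

**(c)** Among the estimators $\delta_{a,t}$ with $a\le0$, the total gain is largest at $\delta_{0,3b/2}$. The estimators $\delta_{0,b}$ and $\delta_{0,3b/2}$ dominate $\delta_0$, and their efficiencies are at least $1/3$ and $3/8$, respectively. Both constants are sharp.

*Proof.* **(a)** By (3.1), $G(\lambda,\delta_{a,1})=k(a-\lambda)$, where
$$k(u)=E[Z^2-u^2;Z<u]=EZ^2-E[(\max\{Z,u\})^2].$$
The function $k$ is non-negative on $(-\infty,0]$. On $[0,\infty)$ it decreases strictly and continuously from $\mu_2/2$ to $-\infty$. Hence $a_*$ is well defined and $\delta_{a_*,1}$ dominates $\delta_0$. Also, $a_*$ maximizes $\Gamma(\delta_{a,1})=\int_{-\infty}^ak(u)\,du$.

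It therefore suffices to prove the bound at $a=\mu_1$. For $a\ge0$, (3.2) gives
$$6\Gamma(\delta_{a,1})=-2E[(a-Z)_+^2(a+2Z)]=2\mu_3+3a\mu_2-a^3-E[(a-T)_+^2(a+2T)].$$
At $a=\mu_1$ we have $\mu_2-a^2=E(T-a)_+^2+E(a-T)_+^2$. Consequently, by Lemma 3.2.1,
$$6\Gamma(\delta_{\mu_1,1})=2\big\{\mu_3+\mu_1\mu_2-E[T(\mu_1-T)_+^2]\big\}+\mu_1E(T-\mu_1)_+^2\ge4\Gamma^* .$$

**(c)** We prove this part next because (b) uses it. For $a\le0$ put $Y=(T+a)_+$, so that $Y\le T$. By the Cauchy–Schwarz inequality,
$$\frac{N^2(a)}{Q(a)}=\frac38\,\frac{(E[TY^2])^2}{EY^3}\le\frac38E[T^2Y]\le\frac38\mu_3 . \tag{3.5}$$
Also $\Gamma(\delta_{0,t})=(t/2-t^2/6)\mu_3$. This equals $\mu_3/3$ at $t=1$ and $3\mu_3/8$ at $t=3/2$.

The expression (3.1) is non-negative whenever $u\le0$ and $0\le t\le2$, because then $-Z\ge u-Z$. This proves dominance.

Lemma 3.2.1 and $\mu_1\mu_2\le\mu_3$ give $\Gamma^*\le\mu_3$, and the two efficiency bounds follow. For sharpness, let $U$ be uniform on $(0,1)$ and take $T=1+U/M$. The interval $0<x<1$ contributes at least 1 to $\Gamma^*_-+\Gamma^*_+$, while $\mu_3\to1$ as $M\to\infty$.

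**(b)** Take $T=T_0+U/M$, where $T_0$ is independent of $U$ and
$$P(T_0=M)=4/M^3,\qquad P(T_0=1)=1-4/M^3.$$
As $M\to\infty$, we have $\mu_2\to1$ and $\mu_3\to5$.

The interval $(0,1)$ again contributes at least 1 to $\Gamma^*_-+\Gamma^*_+$. On $(2,M)$ we have $H^2/S\ge M^2S=2/M$. Hence $\liminf\Gamma^*\ge3$, and it remains to show that
$$\limsup_{M\to\infty}\ \sup_a\frac{N^2(a)}{Q(a)}\le2.$$

For $a\le0$, (3.5) gives the bound $3\mu_3/8\to15/8$. For $a\ge0$ we have $0\le N(a)\le\mu_3/4+a\mu_2$ and $Q(a)\ge a^3/3$. So $N^2/Q$ is small for large $a$, uniformly in $M$.

On bounded subsets of $[0,\infty)$, the pair $(N,Q)$ converges uniformly to
$$(N_\infty,Q_\infty)=\begin{cases}\left(1+\frac{(1+a)^2}4,\ \frac23+\frac{(1+a)^3}6\right),&0\le a\le1,\\[1mm] \left(1+a,\ \frac{2+3a+a^3}3\right),&a\ge1.\end{cases}$$
Finally,
$$2Q_\infty-N_\infty^2=\begin{cases}(1-a)^3(5+3a)/48,&0\le a\le1,\\ (a-1)^2(2a+1)/3,&a\ge1,\end{cases}$$
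which is non-negative. ∎

A constant guarantee survives if the flat weight in (1.2) is replaced by any decreasing prior. This holds even against estimators that are tailored to the prior and do not dominate $\delta_0$.

**Proposition 3.2.1.** Assume (S). For every decreasing pdf $\pi$ on $(0,\infty)$ and every estimator $\delta$,
$$\int_0^\infty G(\lambda,\delta)\pi(\lambda)\,d\lambda\le6\int_0^\infty G(\lambda,\delta_{0,b})\pi(\lambda)\,d\lambda.$$

*Proof.* By mixing, it suffices to take $\pi$ uniform on $(0,L)$. As in (3.3), Proposition 2.1 gives
$$\int_0^LG(\lambda,\delta)\,d\lambda\le\int\frac{(E[Z;x-L<Z\le x])^2}{P(x-L<Z\le x)}\,dx.$$
By the Cauchy–Schwarz inequality, the integrand is at most the expectation of the same ratio computed conditionally on $T$.

The conditional ratio is $T^2/2$ if exactly one of $\pm T$ lies in $(x-L,x]$, and is 0 otherwise. Hence the integral is at most $E[T^2\min\{2T,L\}]$. On the other hand,
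$$\int_0^LG(\lambda,\delta_{0,1})\,d\lambda=\tfrac12E\int_0^L(T^2-\lambda^2)_+\,d\lambda\ge\tfrac13E[T^2\min\{T,L\}].\qquad∎$$

### 3.3. Efficiency Bounds for Symmetric Log-concave Models

Define
$$\kappa=\int_0^\infty\frac{(1+s)^2}{2e^s-1}\,ds=\sum_{n\ge1}2^{-n}\Big(\frac1n+\frac2{n^2}+\frac2{n^3}\Big)=2.932\ldots$$
When $f_Z$ is symmetric and log-concave, P3 lets us take $Z$ uniform on $(-Y,Y)$ given a positive random variable $Y$. Then $EY^k=(k+1)\mu_k$.

**Lemma 3.3.1.** If $f_Z$ is symmetric and log-concave, then
$$\tfrac\kappa6\mu_3\le\Gamma^*\le\min\big\{\tfrac23\mu_3,\ \tfrac13\mu_3+\tfrac9{16}\mu_1\mu_2\big\}.$$
The lower bound is attained by the Laplace law, and $\Gamma^*=\frac23\mu_3$ for the uniform law.

*Proof.* *Upper bounds.* Let the subscript $r$ refer to the uniform law on $(-r,r)$. Then $H_r(x)=(r^2-x^2)_+/(4r)$, and direct integration gives
$$\int_{-\infty}^\infty \frac{H_r^2}{F_r}\,dx=\frac{r^3}6,\qquad\int_0^\infty \frac{H_r^2}{F_r}\,dx=\frac{5r^3}{96}.$$
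Since $H^2/F\le E[H_Y^2/F_Y]$, we get $\Gamma^*\le EY^3/6=\frac23\mu_3$.

For $x>0$, $F_r(x)$ is decreasing in $r$. The Cauchy–Schwarz inequality and P1 therefore give
$$H^2\le E\Big[\frac{H_Y^2}{YF_Y}\Big]E[YF_Y]\le E\Big[\frac{H_Y^2}{YF_Y}\Big]\,(EY)\,F .$$
Thus $\Gamma^*_+\le\frac5{96}EY\,EY^2=\frac5{16}\mu_1\mu_2$.

Let $\ell(x)=E[T-x\mid T>x]$, so that $H=(x+\ell)S$ for $x\ge0$. Both $\int_0^\infty x^2S\,dx$ and $2\int_0^\infty x\ell S\,dx$ equal $\mu_3/6$. We thus have
$$\Gamma^*_-=\frac{\mu_3}3+\int_0^\infty\ell^2S\,dx,\qquad\int_0^\infty\ell S\,dx=\frac{\mu_2}4,\qquad\int_0^\infty S\,dx=\frac{\mu_1}2. \tag{3.6}$$
By P2, $\ell\le\mu_1$. Hence $\Gamma^*_-\le\mu_3/3+\mu_1\mu_2/4$, which gives the second upper bound.

*Lower bound.* Applying P2 to the log-concave pdf $2S/\mu_1$ on $(0,\infty)$ gives $\mu_1\mu_3\le\frac32\mu_2^2$. By (3.6) and the Cauchy–Schwarz inequality,
$$\Gamma^*_-\ge\frac{\mu_3}3+\frac{\mu_2^2}{8\mu_1}\ge\frac5{12}\mu_3 .$$

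By P2 we can write $T=q(\xi)$, where $\xi$ is standard exponential and $q$ is increasing and concave with $q(0)=0$. Let $\bar q(s)=Eq(s+\xi)$. Then $\bar q'=\bar q-q$, and concavity gives $s\bar q(s)\le(1+s)q(s)$. These two facts show that $\bar q(s)/(1+s)$ is decreasing. Hence so is
$$\omega(s)=\frac{q'(s)\,\bar q^2(s)}{(1+s)^2}.$$

At $x=q(s)$ we have $S=e^{-s}/2$ and $H=S\bar q(s)$. Let $d\zeta=\frac12(1+s)^2e^{-s}ds$, a measure on $(0,\infty)$ of mass $5/2$. Then
$$\Gamma^*_-=\int\omega\,d\zeta,\qquad\Gamma^*=\int_0^\infty\frac{H^2}{SF}\,dx=\int\frac{\omega(s)}{1-e^{-s}/2}\,d\zeta(s).$$
Both $\omega$ and $(1-e^{-s}/2)^{-1}$ are decreasing, and the latter has $\zeta$-integral $\kappa$. So P1 gives $\Gamma^*\ge\frac25\kappa\,\Gamma^*_-\ge\kappa\mu_3/6$.

For the standard Laplace law, $\omega\equiv1$ and $\mu_3=6$, so equality holds. ∎

**Theorem 3.3.1.** Assume (S), and let $f_Z$ be log-concave.

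**(a)** We have $\operatorname{eff}(\delta_{0,b})\ge1/2$ and
$$\frac9{16}\le\max_{a\le0,\ t\in\mathbb R}\operatorname{eff}(\delta_{a,t})\le\frac9{4\kappa}=0.767\ldots$$
The lower bounds are attained for uniform $Z$, and the upper bound for Laplace $Z$.

**(b)** The isotonic regression estimator
$$\hat\delta=\delta_0-\tfrac45\,b\,\big(\tfrac43E|Z|-D\big)_+$$
dominates $\delta_0$, and $\operatorname{eff}(\hat\delta)>6/7$.

*Proof.* Part (a) follows from Lemma 3.3.1 and the total gains $\mu_3/3$ and $3\mu_3/8$ found in Theorem 3.2.1(c).

In (b), the shift is $a=\frac23EY$ and $t=4/5$.

*Dominance.* We already know that (3.1) is non-negative for $u\le0$. Let $0<u\le a$, and rescale so that $u=1$. Then $EY\ge3/2$. Given $Y=r$, the expression (3.1) equals
$$\frac{2(r+1)^2(2r-3)}{25r}=\frac{2r-3}3+\frac{(2r-3)^2(3r-2)}{75r}\qquad(r\ge1),$$
$$\frac{8r^2-16}{25}=\frac{2r-3}3+\frac{24r^2-50r+27}{75}\qquad(r\le1).$$
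The last term in each line is non-negative. So the gain is at least $(2EY-3)/3\ge0$.

*Efficiency.* Now rescale so that $a=1$, and hence $EY=3/2$. By (3.2), $150\,\Gamma(\hat\delta)=E\gamma(Y)$, where
$$\gamma(r)=\begin{cases}(r+1)^3(11r-9)/r,&r\ge1,\\48r^2-32,&r\le1.\end{cases}$$
Expanding shows that
$$\gamma(r)-11r^3-18r^2-28\big(r-\tfrac32\big)=\begin{cases}\frac12+(r-\frac32)^2(6r-4)/r,&r\ge1,\\1+(1-r)(11r^2-19r+9),&r\le1,\end{cases}$$
and the right side is positive. Taking expectations,
$$150\,\Gamma(\hat\delta)\ge11EY^3+12EY\,EY^2=44\mu_3+72\mu_1\mu_2 .$$
Lemma 3.3.1 gives $150\,\Gamma^*\le50\mu_3+\frac{675}8\mu_1\mu_2$. Therefore
$$150\,\{7\Gamma(\hat\delta)-6\Gamma^*\}\ge8\mu_3-\tfrac94\mu_1\mu_2>0.\qquad∎$$

**Example 3.3.1.** Let the error pdf be log-concave, exchangeable and centrally symmetric, as in Example 3.1.1 of Garg and Misra (2022). Their theorem covers $\nu\le0$, and every such estimator leaves more than 23% of $\Gamma^*$ unused. The choice $\nu=\frac43E|Z|$, $\alpha=3/5$ dominates the BLEE and leaves less than $1/7$ unused.

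The following rounded efficiencies, computed from (3.2), illustrate the bounds. They are not used in any proof.

| Law of $Z$ | $\delta_{0,b}$ | $\delta_{0,3b/2}$ | $\delta_{a_*,b}$ | $\hat\delta$ |
|---|---|---|---|---|
| Uniform | 0.50 | 0.56 | 0.84 | 0.93 |
| Normal | 0.59 | 0.66 | 0.91 | 0.96 |
| Laplace | 0.68 | 0.77 | 0.95 | 0.95 |

### 3.4. Independent Log-concave Errors

We now drop condition (S). The worst order of efficiency already occurs in the exponential model, which is Example 3.1.3 of Garg and Misra (2022). Below, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

**Theorem 3.4.1.** Let $Z_1,Z_2$ be independent, with log-concave pdfs and standard deviations $\sigma_1,\sigma_2$.

**(a)** Some estimator (1.1) with $\nu=c_{0,2}$ dominates $\delta_0$ and has efficiency at least $c/\log(2+\sigma_2/\sigma_1)$.

**(b)** If $Z_1$ and $Z_2$ are exponential, then $\operatorname{eff}(\delta_{a,t})\le C/\log(2+\sigma_2/\sigma_1)$ for all real $a$ and $t$.

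*Proof.* We may take $\sigma_1=1$. By P5, $\psi$ is decreasing. So $m$ is non-negative and decreasing on $\{F>0\}$, and $\Gamma^*$ is attained.

**(a)** Center both errors, so that $W=Z_1$ and $a=0$. Put $\tau=2+\sigma_2$. The variable $Z$ is log-concave, with standard deviation between $c\tau$ and $\tau$. Let $f_i$ and $F_i$ be the pdf and the distribution function of $Z_i$. Then
$$H(x)=E[W\{F_2(x+W)-F_2(x)\}],$$
and the integrand is non-negative. By P4,
$$H(0)\ge c/\tau,\qquad H(x)\le\min\{1,1/\sigma_2\}\le3/\tau. \tag{3.7}$$

*A dominating estimator with total gain at least $c/\tau$.* Let $u\le0$. By P2 and P4, $E[u-Z\mid Z<u]\le E[-Z\mid Z<0]\le C\tau$. Applying P2 to the conditional law of $u-Z$ then gives
$$E(u-Z)_+^2\le K\tau\,E(u-Z)_+$$
for an absolute constant $K$. Also,
$$E[W(u-Z)_+]=\int_{-\infty}^umF\,dx\ge m(0)E(u-Z)_+ .$$
Take $t=m(0)/(K\tau)$. By (3.1),
$$G(\lambda,\delta_{0,t})\ge t\,m(0)E(-\lambda-Z)_+\ge0.$$
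Integrating, and using (3.7) and P4, we get $\Gamma(\delta_{0,t})\ge\frac12t\,m(0)EZ_-^2\ge c/\tau$.

*The bound $\Gamma^*\le C(\log\tau)/\tau$.* For $w\ge0$, P2 and P4 give $P(W>w)\le Cf_1(w)$ and $E[W-w\mid W>w]\le C$. Hence
$$E[W;W>w]\le C(1+|w|)f_1(w).$$
Since $EW=0$, the same argument applied to $-W$ proves this for $w<0$. Now $H(x)=\int E[W;W>w]f_2(x+w)\,dw$, so
$$\Gamma^*=\int mH\,dx\le C\,E[(1+|W|)m(Z)].$$

Write $|W|=W+2W_-$. The identity $G(0,\delta^*)=0$ says that $2E[Wm(Z)]=Em^2(Z)$. The function $w\mapsto Em(Z_2-w)$ is increasing on the interior of the support of $W$, so P1 gives $E[W_-m(Z)]\le EW_-\,Em(Z)$. Thus
$$\Gamma^*\le C\{Em(Z)+Em^2(Z)\}.$$

The variable $U=F(Z)$ is uniform on $(0,1)$. By (3.7) and the tail bound in P4,
$$m(Z)\le\min\Big\{\frac3{\tau U},\ 2+\log\frac1U\Big\}.$$
Split the integral for $Em(Z)$ at $U=1/\tau$, and the integral for $Em^2(Z)$ at $U=1/(\tau\log\tau)$. Each is at most $C(\log\tau)/\tau$. This proves (a).

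**(b)** Let the errors be supported on $(0,\infty)$, and put $\sigma=\sigma_2$ and $p=1/(1+\sigma)$. Efficiencies never exceed 1, so we may assume that $\sigma$ is large. Here $\psi(z)=z_--p$, and
$$F(x)=pe^x,\quad m(x)=1-x-p\qquad(x<0),$$
$$S(x)=(1-p)e^{-x/\sigma},\quad H(x)=pS(x)\qquad(x>0).$$
It follows that
$$\Gamma^*\ge\int_0^\infty\frac{H^2}F\,dx=p^2\sigma\{\log(1+\sigma)-1+p\}\ge\frac{c\log\sigma}\sigma .$$

Split the integrals in (3.2) at $x=0$, writing $N=N_1+N_2$ and $Q=Q_1+Q_2$. Then $N^2/Q\le N_1^2/Q_1+N_2^2/Q_2$, and
$$\frac{N_1^2}{Q_1}\le\int_{-\infty}^0m^2F\,dx\le5p.$$

The second term arises only if $a>0$. Put $J=\int_0^aF_2\,dx$, where $F_2(x)=1-e^{-x/\sigma}$, so that $J\le a^2/(2\sigma)$. Since $H\le F_2'$ on $(0,\infty)$, we have $N_2\le J$.

Also $F\ge F_2$, and $F_2(x)/x$ is decreasing. Applying P1 with the measure $x\,dx$ on $(0,a)$ gives $Q_2\ge a^2J/6$. Hence $N_2^2/Q_2\le3/\sigma$.

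Every estimator (1.1) therefore has total gain at most $8/\sigma$, and (b) follows. ∎

### 3.5. Estimators That Act Only on the Pooling Set

Fix $a$, and let $\mathcal C_a$ be the class of all estimators that equal $\delta_0$ on $\{D\ge a\}$. For this class a bound holds at each $\lambda$, and no symmetry is needed. The assumptions below are the log-concave versions of those in Lemma 3.1.1(a) and (b) of Garg and Misra (2022).

**Theorem 3.5.1.** Suppose that $f_Z$ is log-concave on $(-\infty,a)$. Suppose also that, for each $\lambda\ge0$, the function $g(y)=\psi(a-\lambda-y)$, $y>0$, has property (M) where it is defined. Then
$$G(\lambda,\delta)\le2\max_tG(\lambda,\delta_{a,t})\qquad\text{for all }\delta\in\mathcal C_a\text{ and }\lambda\ge0.$$

*Proof.* Put $u=a-\lambda$. We may assume that $F(u)>0$. Let $Y$ have the law of $u-Z$ given $Z<u$. By (3.1),
$$\max_tG(\lambda,\delta_{a,t})=F(u)\frac{(E[Yg(Y)])^2}{EY^2}.$$
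Propositions 2.1 and 2.2 give
$$G(\lambda,\delta)\le F(u)Eg^2(Y)\le\frac{EY^2}{(EY)^2}\max_tG(\lambda,\delta_{a,t}). \tag{3.8}$$
The pdf of $Y$ is log-concave, so P2 completes the proof. ∎

**Example 3.5.1.** The factor 2 is attained. Let the errors be independent standard exponentials, and estimate $\theta_2$ with $a=0$, as in Example 3.2.3 of Garg and Misra (2022). For $z<0$ we have $E[Z_2\mid Z=z]=1/2$. So $g$ is constant, and $Y$ is exponential. Both inequalities in (3.8) are equalities for
$$\delta=X_2-1+\tfrac12I(X_2<X_1).$$
At every $\lambda$, this estimator has exactly twice the gain of the best isotonic regression estimator with $a=0$.

## 4. Limits of Improvement for Order Restricted Scale Parameters

In the scale model assume that $EZ_i^2<\infty$. Put $D=X_2/X_1$, $Z=Z_2/Z_1$ and $\lambda=\theta_2/\theta_1\ge1$. Define $G(\lambda,\delta)$ as in (1.2), with the infimum taken over $\theta_2/\theta_1=\lambda$. For $a>0$, define $\mathcal C_a$ as in Section 3.5. Let
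$$w_i(z)=E[Z_i^2\mid Z=z]\,f_Z(z),\qquad\chi_i(z)=c_{0,i}-\frac{E[Z_i\mid Z=z]}{E[Z_i^2\mid Z=z]}.$$
The estimator $X_i\{c_{0,i}-\phi(D)\}$ of $\theta_i$ has gain
$$\int_0^\infty\{2\phi(\lambda z)\chi_i(z)-\phi^2(\lambda z)\}\,w_i(z)\,dz. \tag{4.1}$$

We write $\delta_{a,t}$ for the isotonic regression estimators that pool on $\{D<a\}$. They correspond to $\phi(D)=t(1-D/a)_+$ for $\theta_1$, and to $\phi(D)=t(a/D-1)_+$ for $\theta_2$, with $t\in\mathbb R$.

### 4.1. The Smaller Scale Parameter $\theta_1$

The assumptions of the next theorem follow from the increasing-ratio version of Lemma 4.1.1(a) or (b) of Garg and Misra (2022).

**Theorem 4.1.1.** Suppose that $w_1(e^s)$ is log-concave for $s<\log a$. Suppose also that, for each $\lambda\ge1$, the function $g(y)=\chi_1(a(1-y)/\lambda)$, $0<y<1$, has property (M) where it is defined. Then
$$G(\lambda,\delta)\le2\max_tG(\lambda,\delta_{a,t})\qquad\text{for all }\delta\in\mathcal C_a\text{ and }\lambda\ge1.$$

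*Proof.* Let $v=\int_0^{a/\lambda}w_1\,dz$, which we may assume to be positive. Let $\tilde Z$ have pdf $w_1/v$ on $(0,a/\lambda)$, and put $Y=1-\lambda\tilde Z/a$.

Apply Proposition 2.1 with $\xi=c_{0,1}Z_1-1$, $\eta=Z_1$ and $V=\log Z_1$. Together with (4.1), it gives
$$G(\lambda,\delta)\le v\,Eg^2(Y),\qquad\max_tG(\lambda,\delta_{a,t})=v\,\frac{(E[Yg(Y)])^2}{EY^2}.$$
By Proposition 2.2, it suffices to show that $EY^2\le2(EY)^2$.

The variable $-\log(1-Y)$ has a log-concave pdf, proportional to $e^{-s}w_1(ae^{-s}/\lambda)$ on $s>0$. It therefore satisfies (2.1). Since $-\log(1-y)$ is increasing and superadditive, $Y$ satisfies (2.1) as well. The required inequality follows from P2. ∎

**Example 4.1.1.** The factor 2 is sharp. Let $Z_1,Z_2$ be independent with pdf $pz^{p-1}$ on $(0,1)$, and take $a=1$, as in Example 4.1.2 of Garg and Misra (2022). On $(0,1)$, $w_1(z)$ is proportional to $z^{p-1}$, and
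$$\chi_1=\frac{p+2}{p+1}-\frac{2p+2}{2p+1}>0$$
is constant. Here $Y$ has the Beta$(1,p)$ law. By (4.1), the choice $\phi=\chi_1I_{(0,1)}$ multiplies the gain of the best $\delta_{1,t}$ by
$$\frac{EY^2}{(EY)^2}=\frac{2(p+1)}{p+2}$$
at every $\lambda$. This tends to 2 as $p\to\infty$.

### 4.2. The Larger Scale Parameter $\theta_2$

For the larger scale parameter, the corresponding assumptions imply no such bound.

**Theorem 4.2.1.** Let $Z_1,Z_2$ be independent with the Pareto pdf $pz^{-p-1}$, $z>1$, where $p>2$. Take $a=1$, which corresponds to isotonic regression of the two BSEEs. Then the assumptions of Theorem 4.2.1(a) of Garg and Misra (2022) hold, and the estimator
$$\delta=\begin{cases}\dfrac{2p-2}{2p-1}\,X_2,&X_2<X_1,\\[2mm]\dfrac{p-2}{p-1}\,X_2,&X_2\ge X_1,\end{cases}$$
belongs to $\mathcal C_1$ and satisfies
$$G(\lambda,\delta)=\frac{2(p-1)}{p-2}\,\max_tG(\lambda,\delta_{1,t})>0\qquad\text{for all }\lambda\ge1.$$
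The factor tends to infinity as $p\downarrow2$.

*Proof.* Here $c_{0,2}=(p-2)/(p-1)$. For $z<1$ and $y>1$, the joint pdf of $(Z_2,Z)$ is $p^2y^{-2p-1}z^{p-1}$. So on $(0,1)$ the pdf $f_Z$ is proportional to $z^{p-1}$, the function $E[Z_2^2\mid Z=z]$ is constant, and
$$\chi_2=\frac{p-2}{p-1}-\frac{2p-2}{2p-1}<0$$
is constant.

The cited assumptions require the following functions to be increasing in $z\in(0,1)$:

- $f_Z(sz)/f_Z(z)$ and $E[Z_2^2\mid Z=sz]/E[Z_2^2\mid Z=z]$, for each $0<s<1$;
- $\chi_2(z)$;
- $-\chi_2(z/\lambda)/(1/z-1)$, for each $\lambda\ge1$.

The last function is increasing and the others are constant, so the assumptions hold.

The estimator $\delta$ corresponds to $\phi=\chi_2I_{(0,1)}$. Let $Y$ have the law of $1/(\lambda Z)-1$ given $\lambda Z<1$. By (4.1), the gain of $\delta$ is positive, and its ratio to $\max_tG(\lambda,\delta_{1,t})$ is $EY^2/(EY)^2$. Since $P(Y>y)=(1+y)^{-p}$,
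$$EY=\frac1{p-1},\qquad EY^2=\frac2{(p-1)(p-2)}.$$
This gives the stated factor. ∎
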